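# One Comparison for the Ball and the Box

Claude

*Autonomous unpublished manuscript*

### A Short Proof of the Sharp Thresholds for Computation in Superposition

*Preprint, January 2027*

**Abstract.** Li, Lin, Shi, Jiang, Gao and Han determined the dimension at which one threshold layer can compute Boolean gates from a Gaussian superposition. The expected error count obeys a ball law, and simultaneous correctness obeys a box law. This note gives a shorter proof of both laws, their converses and the four thresholds for symmetric gates, under the original hypotheses. The main step compares the layer with a Gaussian one. A single random number of order $k^{-1/2}$, where $k$ is the sparsity, bounds the discrepancy for all gates and all weights in every dimension. No separate argument for small dimensions is then needed, and the rearrangement identity and matrix concentration also drop out.

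**Keywords:** computation in superposition, threshold gates, Gaussian sequence model, sharp thresholds

## 1 Introduction

Suppose that $k$ of $m$ features are active and are stored as a sum of random directions in $\mathbb R^d$. Each feature is then read at signal-to-noise ratio $\mu=\sqrt{d/k}$. If the reads were the input bits plus independent Gaussian noise, a layer of threshold gates would be easy to analyze. The true reads share a random scale and a random signal strength, and much of the proof in Li et al. (2026) goes into controlling these effects case by case. Can they be removed once?

Take pairwise conjunction. In the idealized layer, gate $(i,j)$ fires when $\mu(x_i+x_j)+G_i+G_j>\mu\theta$, where the $G_i$ are independent standard normals. The noise reaches about $\pm\lambda_1=\pm\sqrt{2\log k}$ on active features and $\pm\lambda_0=\pm\sqrt{2\log(m-k)}$ on inactive ones. Correctness requires $\mu(\theta-1)\gtrsim\lambda_1+\lambda_0$ and $\mu(2-\theta)\gtrsim2\lambda_1$. Adding the two suggests the threshold $d=k(3\lambda_1+\lambda_0)^2$. Lemma 3.1 makes this kind of calculation rigorous for both error criteria.

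**Table 1.** Steps of the original proof and their replacements.

| Result of Li et al. | Original proof | This proof |
|---|---|---|
| Ball law (Thm. 4.1) | a second exact law, two margin-dependent windows, three subsequence cases | Lemma 3.1 and the normal tail |
| Weighted margin law (Thm. 4.2) | Gram concentration, a second argument for bounded $d$ | Markov's inequality |
| Box law (Thm. 5.4) | rearrangement identity, order statistics, Poincaré inequality, a second argument for bounded $d$ | Lemma 3.1 and block maxima |
| Threshold gates (Thm. 6.1) | symmetrization of two convex programs, two optimizations | one averaged inequality |

**Results.** Sections 3–6 prove the four theorems of Table 1 in full, including the converses over gate-local rules and over common representations chosen after the draw. The only estimates quoted are the normal and chi-square tails in (3). Section 7 shows that the same lemma also gives the supremum law and the critical window. The main proof does not use that section.

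**Previous work.** The model and all the theorem statements belong to Li et al. (2026), whose proof is the only earlier one I know. Identity (4) is their Theorem 3.1 in vector form and goes back to Barron and Joseph (2011) and Joseph and Barron (2014), who also normalize the reads by the length of the received vector. I reprove it below. I keep three further ideas of Li et al.: conditioning a local rule on its own columns to find a weak class, controlling all representations by one event, and balancing the two classes next to the decision boundary.

The idealized reads form the Gaussian sequence model. Recovery of single features in that model is studied by Butucea et al. (2018) for expected Hamming loss and by Gao and Stoev (2020) for exact recovery. Fletcher, Rangan and Goyal (2009) treat correlation reads as approximately Gaussian to obtain a sufficient condition for recovery. Splitting a sample into blocks is a standard device. What is new here is the additive comparison, uniform in the dimension, and the resulting shorter proof.

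## 2 Model and criteria

The matrix $E\in\mathbb R^{d\times m}$ has independent $N(0,1/d)$ entries. The support $S$ is an independent uniform $k$-subset of $[m]$. Put
$$x=\mathbf 1_S,\qquad n=m-k,\qquad u=Ex,\qquad R=E^\top u,\qquad \mu=\sqrt{d/k}.$$
All limits have $k\to\infty$ and $m/k\to\infty$, and $d\ge1$ is an arbitrary sequence. The number $\varepsilon\in(0,1)$ is fixed.

**Gates and classes.** Fix a nonconstant threshold function $g:\{0,1\}^r\to\{0,1\}$. A gate is an ordered $r$-tuple $I$ of distinct features. Its class is $z=x_I$ and its target is $g(z)$. In a family $\mathcal F$, let $N_z$ be the expected number of gates of class $z$, so each gate has that class with probability $N_z/|\mathcal F|$. The universal family consists of all tuples. For it, $N_z=(k)_{|z|}(n)_{r-|z|}$ in falling factorials.

**Readouts and margins.** A gate outputs $\mathbf 1\{\langle w,u\rangle>\theta\}$, and $X$ is the number of wrong outputs. Under a *gate-local* rule, each gate picks its own $(w,\theta)$ from its columns $E_I$ and independent randomness. The *canonical* rule $(a,\theta)$ takes $w=E_Ia$ with one bias for all gates, so the score is $\langle a,R_I\rangle$. Define
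$$\varsigma_z=(-1)^{g(z)},\qquad s_z=s_z(a,\theta)=\varsigma_z(\theta-\langle a,z\rangle).$$
The pair $(a,\theta)$ is a *representation* if every margin $s_z$ is positive. The numbers $\langle a,z\rangle$ span an interval of length $\|a\|_1$ containing $0$. For a representation, this interval also contains $\theta$ in its interior. Hence $a\ne0$ and
$$|\theta|,\ |\langle a,z\rangle|,\ s_z\ \le\ \|a\|_1\le\sqrt r\,\|a\|.\tag{1}$$

**Levels and prices.** Let $\lambda_1=\sqrt{2\log k}$, $\lambda_0=\sqrt{2\log n}$ and $\rho_z=\sqrt{2\log N_z}$. The two support functions are
$$h_z^{\rm ball}(a)=\rho_z\|a\|,\qquad h_z^{\rm box}(a)=\sum_l|a_l|\lambda_{z_l}.$$
In either geometry, the price of a representation is $D(a,\theta)=k\max_z(h_z(a)/s_z)^2$, and $V$ is the infimum of $D/k$ over representations. Thus
$$\begin{aligned}d\ge(1+\varepsilon)D&\iff \mu s_z\ge\sqrt{1+\varepsilon}\,h_z(a)\ \text{ for all }z,\\ d\le(1-\varepsilon)D&\iff \mu s_z\le\sqrt{1-\varepsilon}\,h_z(a)\ \text{ for some }z.\end{aligned}\tag{2}$$
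A threshold is *sharp for the count* if $\mathbb EX\to0$ above $1+\varepsilon$ times it and $\mathbb EX\to\infty$ below $1-\varepsilon$ times it, for every $\varepsilon$. It is *sharp for reliability* if $\mathbb P(X=0)$ tends to $1$ and to $0$ in these two ranges.

**Tails.** Write $\overline\Phi$ for the standard normal tail. For $y\ge0$ and $0<\eta\le1$,
$$\overline\Phi(y)\le e^{-y^2/2},\qquad \log\overline\Phi(y)\sim-y^2/2\ \ (y\to\infty),\qquad \mathbb P(|\chi_d^2/d-1|>\eta)\le2e^{-d\eta^2/8}.\tag{3}$$
The last bound follows from Laurent and Massart (2000, Lemma 1).

## 3 The comparison lemma

Let $P=\mathrm{Id}-xx^\top/k$ be the projection orthogonal to $x$.

**Lemma 3.1 (Comparison).** *There are a random vector $\xi$ and a random number $\Delta\ge0$ with the following properties.*

*(i) Given $S$, the vector $\xi$ is $N(0,P)$ and is independent of $\Delta$. The law of $\Delta$ does not depend on $S$.*

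*(ii) Simultaneously for all representations, a canonical gate $I$ of class $z$ is*
$$\text{correct if }\ \varsigma_z\langle a,\xi_I\rangle<\mu s_z-\Delta\|a\|_1,\qquad\text{wrong if }\ \varsigma_z\langle a,\xi_I\rangle>\mu s_z+\Delta\|a\|_1.$$

*(iii) $\Delta=O_{\mathbb P}(k^{-1/2})$ uniformly in $d\ge1$, and $\mathbb P(\Delta>y)\le2e^{-ky^2/32}$ for $0<y\le\mu$.*

**Proof.** Condition on $S$ and define
$$\tau=\frac{\|u\|}{\sqrt k},\qquad \xi=\sqrt d\,(EP)^\top\frac{u}{\|u\|},\qquad \Delta=\mu\,\Bigl|\tau-\frac1\tau\Bigr|.$$
Then $\tau^2\sim\chi^2_d/d$. The rows of $E$ are isotropic Gaussians and $Px=0$, so $EP$ is independent of $u=Ex$. Given $u$, the vector $\xi$ is therefore $N(0,P)$. This proves (i).

Splitting $R$ along $x$ and its orthogonal complement gives
$$R=\frac{xx^\top E^\top u}{k}+PE^\top u=\tau^2x+\frac\tau\mu\,\xi.\tag{4}$$
The output of a gate is thus decided by the sign of
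$$\frac\mu\tau\bigl(\langle a,R_I\rangle-\theta\bigr)=\langle a,\xi_I\rangle+\mu\Bigl(\tau\langle a,z\rangle-\frac\theta\tau\Bigr).$$
By (1), replacing $\tau$ by $1$ changes the right side by at most $\mu\|a\|_1(|\tau-1|+|1-1/\tau|)$. This equals $\Delta\|a\|_1$, because $1$ lies between $\tau$ and $1/\tau$. Multiplying by $\varsigma_z$ gives (ii).

For (iii), write $\sqrt k\,\Delta=\bigl(\sqrt d\,|\tau^2-1|\bigr)\cdot\tau^{-1}$. The first factor has second moment $2$ for every $d$. The law of the second depends only on $d$. It is finite for each $d$ and tends to $1$ in probability as $d\to\infty$, so it is tight over all $d\ge1$. Finally, if $|\tau^2-1|\le y/(2\mu)\le1/2$, then $\Delta\le y$. By (3), this condition fails with probability at most $2e^{-ky^2/32}$. ∎

## 4 Counting errors: the ball

In this section $\mathcal F$ is any family with $N_z\to\infty$ for all $z$.

**Theorem 4.1 (Ball law).** *For any sequence of representations, $D_{\rm ball}(a,\theta)$ is sharp for the count of the canonical rule.*

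**Proof.** Scale so that $\|a\|=1$. We have $\mathbb EX=\sum_zN_zp_z$, where $p_z$ is the error probability of a gate of class $z$. For such a gate, $\varsigma_z\langle a,\xi_I\rangle$ is centered normal with variance $1-\langle a,z\rangle^2/k\in[1-r/k,1]$.

Suppose $d\ge(1+\varepsilon)D_{\rm ball}$. Fix $\delta\in(0,1)$ with $c=(1-\delta)^2(1+\varepsilon)>1$. An error requires $\varsigma_z\langle a,\xi_I\rangle\ge(1-\delta)\mu s_z$ or $\Delta>\delta\mu s_z/\sqrt r$, and the latter level is at most $\mu$ by (1). For large $k$, Lemma 3.1(iii) and (2) give
$$p_z\le e^{-(1-\delta)^2\mu^2s_z^2/2}+2e^{-k\delta^2\mu^2s_z^2/(32r)}\le3N_z^{-c}.$$
Hence $\mathbb EX\to0$.

Suppose $d\le(1-\varepsilon)D_{\rm ball}$, and take $z$ with $\mu s_z\le\sqrt{1-\varepsilon}\,\rho_z$. Since $\xi$ and $\Delta$ are independent given $S$,
$$p_z\ge\mathbb P(\sqrt r\,\Delta\le1)\ \overline\Phi\Bigl(\frac{\sqrt{1-\varepsilon}\,\rho_z+1}{\sqrt{1-r/k}}\Bigr)=N_z^{-1+\varepsilon-o(1)}.$$
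Hence $\mathbb EX\to\infty$. ∎

The converse for local rules needs a favorable event only of constant probability, so a first moment suffices.

**Theorem 4.2 (Weighted margin law).** *The infimum $V=V_{\rm ball}$ is attained, and a minimizing canonical rule has $\mathbb EX\to0$ when $d\ge(1+\varepsilon)kV$. When $d\le(1-\varepsilon)kV$, all gate-local rules have*
$$\mathbb EX\ge(\min_zN_z)^{\varepsilon-o(1)}.$$

**Proof.** The continuous function $\min_z s_z/\rho_z$ attains its maximum $V^{-1/2}$ on the compact set $\{\|a\|=1,\ |\theta|\le\sqrt r\}$. Theorem 4.1 then gives the first claim. Also $V\ge\max_z\rho_z^2/r\to\infty$ by (1).

For the converse, fix a gate and condition on $E_I$ and $(w,\theta)$. Put $a=E_I^\top w$. Some class satisfies
$$s_z(a,\theta)\le\frac{\rho_z\|a\|}{\sqrt V}\le\frac{\rho_z\|E_I\|_{\rm op}\|w\|}{\sqrt V}.$$
For a representation this follows from the definition of $V$, and otherwise some margin is nonpositive. In this class the score is $\langle a,z\rangle+N(0,(k-|z|)\|w\|^2/d)$. The gate therefore errs there with probability at least
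$$\overline\Phi(\rho_z\sqrt Q),\qquad\text{where }Q=\frac{d\,\|E_I\|_{\rm op}^2}{(k-r)V}.$$
If $w=0$, the same bound holds in a class where the constant output is wrong.

Summing the variances of the entries gives $\mathbb E\|E_I^\top E_I-\mathrm{Id}\|_F^2=r(r+1)/d$. Since $\|E_I\|^2_{\rm op}\le1+\|E_I^\top E_I-\mathrm{Id}\|_F$, every $d\le(1-\varepsilon)kV$ has
$$\mathbb EQ\le\frac{d+\sqrt{r(r+1)d}}{(k-r)V}\le1-\varepsilon+o(1).$$
Fix $\delta\in(0,\varepsilon/2)$. By Markov's inequality, $\mathbb P(Q\le1-\varepsilon+\delta)\ge\delta$ for large $k$. The class of the gate is independent of $(E_I,w,\theta)$ and equals $z$ with probability $N_z/|\mathcal F|$. Summing over gates gives, for large $k$,
$$\mathbb EX\ge\delta\min_zN_z\,\overline\Phi\bigl(\rho_z\sqrt{1-\varepsilon+\delta}\bigr)\ge(\min_zN_z)^{\varepsilon-2\delta}.$$
As $\delta$ is arbitrary, the claim follows. ∎

## 5 Reliability: the box

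Let $\zeta$ be a new independent standard normal and set $G=\xi+\zeta x/\sqrt k$. Given $S$, its covariance is $P+xx^\top/k=\mathrm{Id}$, so $G$ is a standard Gaussian vector independent of $S$. With $\max\emptyset=-\infty$, define
$$T_z=\max_{I\in\mathcal F:\,x_I=z}\varsigma_z\langle a,G_I\rangle,\qquad\Gamma_z=\mathbb E[T_z\mid S],\qquad\Delta'=\Delta+\frac{|\zeta|}{\sqrt k}=O_{\mathbb P}(k^{-1/2}).$$
By Lemma 3.1(ii), simultaneously for all representations, class $z$ has
$$\text{no error if }\ T_z<\mu s_z-\Delta'\|a\|_1,\qquad\text{an error if }\ T_z>\mu s_z+\Delta'\|a\|_1.\tag{5}$$
One classical fact about maxima is needed.

**Lemma 5.1 (Gaussian maximum).** *If $M$ is the maximum of $q$ independent standard normals and $\ell=\sqrt{2\log q}$, then $\mathbb E|M-\ell|\to0$ as $q\to\infty$.*

**Proof.** The normal density satisfies $q\varphi(\ell+y)=e^{-\ell y}\varphi(y)$. Hence $\mathbb E(M-\ell)_+\le\int_0^\infty ye^{-\ell y}\,dy=\ell^{-2}$. For fixed $\delta>0$, integrating the same identity over $[-2\delta,-\delta]$ gives $q\overline\Phi(\ell-2\delta)\ge c_\delta e^{\delta\ell}$ with $c_\delta>0$. So $\mathbb P(M<\ell-2\delta)\le\exp(-c_\delta e^{\delta\ell})$. Since $M$ is at least the first sample point, Cauchy–Schwarz gives
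$$\mathbb E(\ell-M)_+\le2\delta+\sqrt{(\ell^2+1)\,\mathbb P(M<\ell-2\delta)}=2\delta+o(1).\qquad∎$$

**Theorem 5.2 (Box law).** *Let $\mathcal F$ be the universal family.*

*(i) For any sequence of representations, $D_{\rm box}(a,\theta)$ is sharp for reliability.*

*(ii) If $d\le(1-\varepsilon)kV_{\rm box}$, the probability that some representation gives $X=0$ tends to zero.*

*(iii) $\Gamma_z=(1+o(1))\,h_z^{\rm box}(a)$, uniformly over $a\ne0$.*

*Thus $kV_{\rm box}$ is the sharp threshold over common representations, and near-minimizers of the price achieve it.*

**Proof.** Call $S$ pool $1$ and its complement pool $0$. Cut each pool into $r$ blocks whose sizes differ by at most one. Let $W$ be the largest of the $4r$ numbers
$$\Bigl|\max_{i\in B}(\pm G_i)-\lambda_p\Bigr|,\qquad B\text{ a block of pool }p.$$
Since $\sqrt{2\log|B|}=\lambda_p-o(1)$, Lemma 5.1 gives $\mathbb EW\to0$. For all $a$ and $z$,
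$$|T_z-h_z^{\rm box}(a)|\le W\|a\|_1.\tag{6}$$
The upper bound on $T_z$ holds because $|G_i|\le\lambda_p+W$ throughout pool $p$. For the lower bound, let $I_l$ maximize $\varsigma_za_lG_i$ over the $l$-th block of pool $z_l$. These features lie in different blocks, so they form a gate of class $z$. Position $l$ contributes at least $|a_l|(\lambda_{z_l}-W)$.

Since $h_z^{\rm box}(a)\ge\lambda_1\|a\|_1$, taking expectations in (6) proves (iii).

The event $W+\Delta'<1$ has probability tending to one and does not involve $(a,\theta)$. On it, (5) and (6) show that class $z$ has
$$\text{no error if }\ \mu s_z\ge(1+\lambda_1^{-1})h_z^{\rm box}(a),\qquad\text{an error if }\ \mu s_z\le(1-\lambda_1^{-1})h_z^{\rm box}(a).$$
With (2) and $\lambda_1\to\infty$, this proves (i). In (ii), every representation has $d\le(1-\varepsilon)D_{\rm box}(a,\theta)$, so all of them fail on this event. ∎

## 6 Threshold gates

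Let $g(z)=\mathbf 1\{|z|\ge t\}$ with $1\le t\le r$, and use the universal family. Write $\rho_j$ for the radius of a class with $|z|=j$, and set
$$\bar\rho_j=\bigl(j\lambda_1^2+(r-j)\lambda_0^2\bigr)^{1/2},\qquad\hat\lambda_1=\overline\Phi^{-1}(1/k),\qquad\hat\lambda_0=\overline\Phi^{-1}(1/n).$$
Then $\bar\rho_j\sim\rho_j$, and $\hat\lambda_p\sim\lambda_p$ by (3). The midpoint rule is $a=\mathbf 1$, $\theta=t-\frac12$.

**Theorem 6.1 (Threshold gates).** *The following thresholds are sharp.*

*(a) Optimized reliability: $kV_{\rm box}=k\bigl((2t-1)\lambda_1+(2r-2t+1)\lambda_0\bigr)^2$. It is achieved by $a=\mathbf 1$ and the half-slack bias $\theta=t-\frac12+(\hat\lambda_0-\hat\lambda_1)/(2\mu)$, with or without the hats. Below it all common representations fail.*

*(b) Midpoint reliability: $4k\bigl((t-1)\lambda_1+(r-t+1)\lambda_0\bigr)^2$.*

*(c) Midpoint count: $4rk\rho_{t-1}^2\sim4rk\bar\rho_{t-1}^2$.*

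*(d) Optimized count: $kV_{\rm ball}\sim rk(\bar\rho_{t-1}+\bar\rho_t)^2$. It is achieved by $a=\mathbf 1$ and $\theta=t-1+\bar\rho_{t-1}/(\bar\rho_{t-1}+\bar\rho_t)$. Below it all gate-local rules have $\mathbb EX\to\infty$.*

*With $a=\mathbf 1$, only the weights $|z|=t-1$ and $|z|=t$ can determine the price. Both do so at the optimum, and $t-1$ does so at the midpoint.*

**Proof.** Treat both geometries together. Let $h_j$ be the value of $h_z(\mathbf 1)$ for $|z|=j$. It equals $j\lambda_1+(r-j)\lambda_0$ for the box and $\sqrt r\rho_j$ for the ball, and it is nonincreasing in $j$ for large $k$.

*Equal weights.* Let $a=\mathbf 1$ and $t-1<\theta<t$. Lowering $j$ by one adds at most $\lambda_0\le h_{t-1}$ to the box support, and at most $\lambda_0^2\le\rho_{t-1}^2$ to $\rho_j^2$. So in both geometries $h_{t-1-i}\le(1+i)h_{t-1}$, while $h_{t+i}\le h_t$. The margins at weights $t-1$ and $t$ are below one, so moving $i\ge1$ steps outward multiplies them by more than $1+i$. The outer classes therefore have strictly smaller ratios of support to margin, and
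$$\sqrt{D(\mathbf 1,\theta)/k}=\max\Bigl\{\frac{h_{t-1}}{\theta-t+1},\ \frac{h_t}{t-\theta}\Bigr\}.\tag{7}$$
At the midpoint this is $2h_{t-1}$, which gives (b) and (c) by Theorems 5.2 and 4.1. When the two ratios are equal, it is $L=h_{t-1}+h_t$.

*Arbitrary weights.* For any representation, put $\kappa=\sqrt{D/k}$ and $\bar a=\frac1r\sum_la_l$. Over the classes of weight $j$, the average of $\langle a,z\rangle$ is $j\bar a$. The average of $h_z(a)$ is $h_j\|a\|_1/r$ for the box and $h_j\|a\|/\sqrt r$ for the ball, so it is at least $\bar ah_j$. Averaging $\kappa s_z\ge h_z(a)$ gives
$$\kappa\bigl(\theta-(t-1)\bar a\bigr)\ge\bar ah_{t-1},\qquad\kappa\bigl(t\bar a-\theta\bigr)\ge\bar ah_t.$$
The two brackets are averages of positive margins and sum to $\bar a$, so $\bar a>0$. Adding the inequalities gives $\kappa\ge L$. Hence $V=L^2$ in both geometries, and Theorems 5.2(ii) and 4.2 give the converses.

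*The stated biases.* The bias in (d) makes both ratios in (7) equal to $(1+o(1))L$, so Theorem 4.1 applies. In (a), $h_{t-1}-h_t=\lambda_0-\lambda_1$, so for $|z|\in\{t-1,t\}$,
$$\mu s_z-h_{|z|}=\tfrac12(\mu-L)+o(\lambda_0).$$
Suppose $\mu\ge\sqrt{1+\varepsilon}\,L$. Since $L\ge\lambda_0$, this slack is eventually at least $\eta L$, where $\eta=(\sqrt{1+\varepsilon}-1)/3$. Both margins are then positive, and (7) gives $d\ge(1+\eta)^2D_{\rm box}$. Theorem 5.2(i) finishes the proof. ∎

For $r=t=2$ and $\log k=o(\log m)$, parts (a)–(d) are asymptotic to $2$, $8$, $16$ and $4$ times $k\log m$.

## 7 Extensions: the supremum and the critical window

Comparison (5) holds for every family, and its error is smaller than the scale $1/\lambda_1$ on which the active extremes fluctuate. It therefore also gives Theorems 5.1 and 7.1 of Li et al.

**Theorem 7.1 (Supremum law).** *Take any family and a fixed representation, and let $d/k\to\infty$. Put $d^*(S)=k\max_z(\Gamma_z)_+^2/s_z^2$. Then the events $\{X>0,\ d\ge(1+\varepsilon)d^*\}$ and $\{X=0,\ d\le(1-\varepsilon)d^*\}$ have probability tending to zero.*

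For the window, let $\beta=\lambda_0/\lambda_1$. Let $\Psi_\beta$ be the distribution function of $\gamma_1+\gamma_2/\beta$, with $\gamma_1,\gamma_2$ independent standard Gumbel variables. Let $F_+$ be that of $-\log[\omega_1(\omega_1+\omega_2)]$, with $\omega_1,\omega_2$ independent unit exponentials.

**Theorem 7.2 (Window profiles).** *For all pairwise conjunctions with $a=(1,1)$, the following hold uniformly for bounded $v$.*

*(i) At $d=4k(\hat\lambda_1+\hat\lambda_0)^2+8k(1+\beta)v$, the midpoint rule succeeds with probability $\Psi_\beta(v)+o(1)$.*

*(ii) At $d=k(3\hat\lambda_1+\hat\lambda_0)^2+2k(3+\beta)v$, the supremum of $\mathbb P(X=0)$ over deterministic biases is $\sup_y\Psi_\beta(y)F_+(v-y)+o(1)$. The half-slack bias with hats gives $\Psi_\beta(v/2)F_+(v/2)+o(1)$.*

*Proof sketch.* Insert Gaussian concentration into (5) for the first theorem, and the Poisson limit of normal extremes for the second. Complete proofs are in Appendix A.

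## 8 Discussion

The random scale $\tau$ is close to one only when $d$ is large, so an argument based on relative error must treat bounded $d$ separately. A gate, however, feels the scale only through $\mu|\tau-1/\tau|$. When $d$ is large, $\tau$ concentrates, and when $d$ is small, $\mu$ is small. The two effects combine to give order $k^{-1/2}$ in every dimension.

Gaussian entries are used in the independence of $Ex$ and $EP$. This note does not settle the questions of Li et al. on reliability for other entry laws or for arbitrary gate-local rules.

## AI Use Statement

This note was written by an AI system. Its proofs have not been formally verified.

## Appendix A. Proofs for Section 7

### A.1 Proof of the supremum law

A maximum of finitely many centered jointly Gaussian variables, each of variance at most $\sigma^2$, deviates from its mean by more than $y$ with probability at most $2e^{-y^2/(2\sigma^2)}$ (Borell, 1975; Tsirel'son et al., 1976). Hence $T_z-\Gamma_z=O_{\mathbb P}(1)$ for nonempty classes, uniformly in $S$.

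If $d\ge(1+\varepsilon)d^*$, every class has $\Gamma_z\le\mu s_z/\sqrt{1+\varepsilon}$. If $d\le(1-\varepsilon)d^*$, some nonempty class has $\Gamma_z\ge\mu s_z/\sqrt{1-\varepsilon}$. In each case the gap from $\mu s_z$ tends to infinity, and (5) gives the claim. ∎

### A.2 Proof of the window profiles

The extreme-value step is classical (Leadbetter et al., 1983), and the following coordinates are those of Li et al.:
$$y_-=\hat\lambda_1\bigl(\mu(\theta-1)-\hat\lambda_1-\hat\lambda_0\bigr),\qquad y_+=\hat\lambda_1\bigl(\mu(2-\theta)-2\hat\lambda_1\bigr).$$
I claim that for every sequence of dimensions and of biases $\theta\in(1,2)$,
$$\mathbb P(X=0)=\Psi_\beta(y_-)F_+(y_+)+o(1).\tag{8}$$
It suffices to prove this along subsequences on which $1/\beta\to b\in[0,1]$ and $y_\pm$ converge in $[-\infty,\infty]$.

For a pool of size $q$ with quantile level $\hat\lambda$, the asymptotic $\overline\Phi(y)\sim\varphi(y)/y$ gives
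$$q\,\overline\Phi(\hat\lambda+y/\hat\lambda)\to e^{-y}.\tag{9}$$
On this scale, the counts in disjoint upper and lower tail intervals are multinomial with convergent means. They therefore converge to independent Poisson variables. Since the two pools are independent,
$$\bigl(\hat\lambda_1(T_{10}-\hat\lambda_1-\hat\lambda_0),\ \hat\lambda_1(T_{11}-2\hat\lambda_1)\bigr)\Rightarrow\bigl(\gamma_1+b\gamma_2,\ -\log[\omega_1(\omega_1+\omega_2)]\bigr),$$
where the two limits are independent and have continuous laws.

We have $T_{01}=T_{10}$ and $\hat\lambda_1\Delta'=o_{\mathbb P}(1)$. By (5), the classes $10$, $01$ and $11$ are all correct with the probability in (8). This settles the claim if $y_-$ or $y_+$ tends to $-\infty$. Otherwise
$$\mu\theta=2\mu(\theta-1)+\mu(2-\theta)\ge2\hat\lambda_0+4\hat\lambda_1-o(1),$$
whereas $T_{00}\le2\hat\lambda_0+o_{\mathbb P}(1)$. Class $00$ is then correct with probability tending to one, which proves (8).

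In (i), expanding the square root gives $y_-=v+o(1)$ and $y_+=y_-+\hat\lambda_1(\hat\lambda_0-\hat\lambda_1)$. The last term tends to infinity by (9), because $k\overline\Phi(\hat\lambda_0)=k/n\to0$. So (8) gives the midpoint profile.

In (ii), $y_-+y_+=v+o(1)$, and the half-slack bias has $y_-=y_+$. As $\theta$ runs over $(1,2)$, $y_-$ runs over an interval whose ends tend to $\pm\infty$. Outside this interval $\Psi_\beta(y)F_+(v-y)=o(1)$. Since (8) is uniform in $\theta$ and $F_+$ is uniformly continuous, the supremum over $(1,2)$ is as stated.

Finally, class $10$ fails with probability tending to one at $\theta=1+1/\mu$, and hence at every smaller bias. Class $11$ does the same at $\theta=2-1/\mu$ and at every larger bias. Biases outside $(1,2)$ therefore do not affect the limit. ∎
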